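# No Regret in Oligopolies by Counting Days

Claude

*Autonomous unpublished manuscript*

## Abstract

Price competition between two identical firms eliminates all profit in Nash equilibrium. Nadav and Piliouras showed that this prediction, the Bertrand paradox, fails for firms that are only required to have no regret: every symmetric linear Bertrand game has coarse correlated equilibria in which all firms profit.

We prove this theorem by counting days. On day $k$ of a finite cycle, all $n$ firms post the price at which the industry earns a fraction $1/k$ of the monopoly profit. Over the whole cycle, no fixed price earns more than one day's monopoly profit. The cycle is therefore free of regret once $1+1/2+1/3+\cdots$ reaches $n$. This yields every payoff of the original construction and larger ones, and no shorter profitable cycle exists. We also give short proofs of the companion theorems for Cournot markets, without assuming differentiable costs.

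## 1 Introduction

An oligopoly can be modeled by letting firms choose prices, following Bertrand, or quantities, following Cournot. With linear demand and a common unit cost, the first choice leads to zero equilibrium profit and the second to positive profit. Passing from Nash to correlated equilibria changes neither prediction, as shown by Jann and Schottmüller [6] for prices and by Liu [7] and Yi [12] for quantities.

Nadav and Piliouras [10] asked what happens if firms meet repeatedly, and each merely does as well in the long run as its best fixed action. They found that Bertrand firms can then sustain positive profits. Their proof mixes a common low price with independent draws from a distribution that has a continuous part and an atom. It computes the resulting payoffs, identifies two candidate deviations, and tunes three prices to defeat both. For Cournot firms they showed that daily prices approach the Nash level on almost all days, strengthening a result on time averages by Even-Dar, Mansour and Nadav [1]. A related uniqueness result for multimarket competition is due to Harks and von Falkenhausen [5].

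The closest work to ours, and the simplest earlier construction we know, is that of Feldman, Lucier and Nisan [2, Lemma 4 and Theorem 5]. It concerns first-price auctions, which correspond to Bertrand games with constant demand. All bidders submit one common bid, drawn from an equal-revenue distribution. The proof finds the mean of this distribution by integration and then solves for the parameter that makes it an equilibrium. Maiti, Liu, Jamieson and Ratliff [8, Theorem 2.1] use a distribution of the same kind for duopolies with arbitrary nonincreasing demand on a price grid, at the cost of a case distinction and a longer estimate. Nisan and Zerah [11] give a two-price construction for logit demand, where undercutting does not capture the whole market.

Two of our ingredients are borrowed. The use of a common price that makes all undercuts equally attractive comes from [2], and our cycle is a finite counterpart of that construction. The sequence $1,1/2,1/3,\ldots$ is the familiar example from pricing theory in which a single price collects only a logarithmic fraction of the total value (see, e.g., [3, 4]). Our observation is that this example, with days in place of buyers, is already a complete proof.

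### 1.1 Our results

Our main subject is the Bertrand theorem [10, Theorem 3.1]. Write $H_N=1+1/2+\cdots+1/N$.

1. For any number $n$ of firms, we obtain profitable coarse correlated equilibria from two facts: $k\cdot(1/k)=1$, and $H_N\ge n$ for some $N$. There is no density, integral or equation for a parameter. The no-regret history is written down directly, so no sampling is needed either.
2. These equilibria realize the whole continuum of payoffs obtained in [10]. In a duopoly, four days give each firm $26\%$ of the monopoly profit, against $17\%$ there.
3. The condition $H_N\ge n$ is also necessary for a profitable cycle of length $N$, even if firms may post different prices.

| | Distribution of play | Verification |
|---|---|---|
| [10] | Common price mixed with independent draws | Payoffs with ties, two constraints, three tuned prices |
| [2] (auctions) | Common bid, continuous part and an atom | An integral, then solving for a parameter |
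| [8] (grid, two firms) | Common price, prescribed tail probabilities | Two cases and an estimate of a weighted sum |
| **Here** | **Common price, uniform on $N$ values** | $k\cdot(1/k)=1$ **and** $H_N\ge n$ |

Table 1: Constructions of profitable equilibria

To cover both halves of [10], we also prove its three Cournot theorems. There we keep the benchmark and the weights of [10], which build on [12], and the simplification is more modest. One inequality for a single day replaces the two applications of the mean value theorem and removes the smoothness assumption on costs.

## 2 Preliminaries

### 2.1 Models of Oligopoly

There are $n\ge2$ firms, each choosing an action in $[0,\infty)$.

**Definition 2.1.** *In a symmetric linear Bertrand game with parameters $a>c\ge0$ and $b>0$, each firm posts a price. If the lowest price is $p$, the firms posting it share the profit*
$$\pi(p)=\frac{(p-c)(a-p)}{b}$$
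*equally, and the other firms receive zero.*

The function $\pi$ is continuous and strictly increasing on $[0,(a+c)/2]$, and $\pi(c)=0$. At $(a+c)/2$ it attains its maximum $M=(a-c)^2/(4b)$, the monopoly profit. It makes no difference below whether demand is truncated at zero for $p>a$.

**Definition 2.2.** *In a Cournot game with linear demand, firm $i$ chooses a quantity $q_i$. With $Q=\sum_jq_j$ and $Q_{-i}=Q-q_i$, its price and payoff are*
$$P_i(q)=a_i-b_iq_i-b_i\gamma_iQ_{-i},\qquad u_i(q)=P_i(q)\,q_i-C_i(q_i).$$
*Here $b_i>0$, $0<\gamma_i\le1$, and the cost $C_i$ is continuous and convex.*

### 2.2 Regret Minimization

**Definition 2.3.** *Along a history of action profiles $x^1,x^2,\ldots$, the regret of firm $i$ after $T$ days is*
$$R_i(T)=\sup_{y\ge0}\sum_{t=1}^T\big(u_i(y,x^t_{-i})-u_i(x^t)\big),$$
*where $u_i$ is its payoff. The firm has no regret if $\limsup_{T\to\infty}R_i(T)/T\le0$.*

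**Definition 2.4.** *A distribution over profiles $x$ is a coarse correlated equilibrium (CCE) if $\mathbb E\,u_i(y,x_{-i})\le\mathbb E\,u_i(x)$ for every firm $i$ and every fixed action $y$.*

In particular, the uniform distribution on a list of $N$ profiles is a CCE exactly when no firm can raise its total payoff over these $N$ days by switching to a fixed action.

## 3 Bertrand Oligopolies

When the common price falls from day to day, a deviating firm must choose between selling often and selling at a high price. We let the price fall just fast enough that the two effects cancel.

**Theorem 3.1.** *Every symmetric linear Bertrand game has CCE in which all firms earn positive profit. Specifically, for every $N$ with $H_N\ge n$ and every $v\in(0,M]$, there is a CCE, uniform on $N$ profiles, in which each firm's expected profit is $vH_N/(nN)$.*

*Proof.* Such an $N$ exists because the harmonic series diverges. Choose prices $p_1>\cdots>p_N$ in $(c,(a+c)/2]$ with $\pi(p_k)=v/k$, and let all firms post $p_k$ on day $k$. Over the $N$ days, each firm earns $vH_N/n\ge v$.

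Suppose one firm posts a fixed price $p$ instead. If $p>p_1$, it never sells. Otherwise let $k$ be the last day with $p\le p_k$. The firm sells only on the first $k$ days. On each of them it earns at most $v/k$, since it receives a share of $\pi(p)\le\pi(p_k)=v/k$. Its total is at most $k\cdot v/k=v$, so it does not gain. $\square$

Repeating the cycle forever gives a deterministic history with $R_i(T)\le NM$ for all $T$. Indeed, a deviation gains nothing over a complete cycle and at most $M$ on each remaining day.

For an example, take two firms and $v=M=12$. The industry earns
$$12,\quad 6,\quad 4,\quad 3$$
on four successive days. Each firm collects $12.5$, and no fixed price collects more than $12$. The daily profit per firm is $25M/96\approx0.26M$.

The theorem also contains the quantitative conclusions of [10] for every $n$. The parameters chosen there give each firm an arbitrary common profit in
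$$\Big(0,\ \frac{M}{2(2n-1)^{n-1}}\Big].$$
Grouping terms in dyadic blocks gives $H_{2^j}\ge1+j/2$, so we may take $N=4^{n-1}$. As $v$ varies, Theorem 3.1 then yields every common profit in $(0,M/4^{n-1}]$. This interval is strictly larger, since $4<6$ when $n=2$ and $4<2n-1$ when $n\ge3$.

Running the same count in reverse shows that the cycle cannot be shortened.

**Theorem 3.2.** *If the uniform distribution on a list of $N$ arbitrary price profiles is a CCE with positive total profit, then $H_N\ge n$.*

*Proof.* Order the days so that the industry profits satisfy $y_1\ge\cdots\ge y_N$. Consider a firm with the smallest total profit $V$. The fixed price $c$ earns zero, so $V\ge0$.

We claim that $ky_k\le V$ for every $k$. This is clear if $y_k\le0$. Otherwise take $0<y<y_k$ and $p\in(c,(a+c)/2)$ with $\pi(p)=y$. Since $\pi\le y$ on $[0,p]$, every price posted on the first $k$ days exceeds $p$. By posting $p$, the firm would earn $y$ on each of these days and lose nothing on the others. Hence $ky\le V$, and letting $y\uparrow y_k$ proves the claim.

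It follows that $nV\le\sum_ky_k\le VH_N$. As $V\ge y_1>0$, we get $H_N\ge n$. $\square$

The shortest profitable cycles for two, three and four firms therefore have exactly $4$, $11$ and $31$ days.

We close the section with two variations, neither of which is needed for Theorem 3.1.

*Higher profits.* Fix an integer $m\ge1$, put $N=\lceil e^{n-1}(m+1)\rceil$, and choose $p_1\ge\cdots\ge p_N$ in $(c,(a+c)/2]$ with $\pi(p_k)=M\min\{1,m/k\}$. By the same count, a fixed price earns at most $mM$. Each firm earns
$$\frac{mM}{n}(1+H_N-H_m)\ \ge\ \frac{mM}{n}\Big(1+\ln\frac{N+1}{m+1}\Big)\ \ge\ mM.$$
So this is a CCE with daily profit at least $mM/N$ per firm. As $m\to\infty$ this bound tends to $e^{1-n}M$, matching the constant that [2] proves optimal for auctions.

*General demand.* Replace linear demand by any nonincreasing $D:[0,\infty)\to[0,\infty)$ with $D(c+\delta)>0$ for some $\delta>0$, and use the prices $p_k=c+\delta/k$. A fixed price earns at most $\delta D(c)$ per cycle, while each firm earns at least $\delta D(c+\delta)H_N/n$. For large $N$ this is again a profitable CCE.

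## 4 Cournot Oligopolies

A pure Nash equilibrium exists by the standard potential argument [9]. The function
$$\Phi(q)=\sum_i\frac{a_iq_i-b_iq_i^2-C_i(q_i)}{b_i\gamma_i}-\sum_{i<j}q_iq_j$$
is continuous on $[0,\infty)^n$. It tends to $-\infty$ as $\|q\|\to\infty$, because each convex $C_i$ lies above an affine function. Thus it has a maximizer $q^*$. Since $\Phi-u_i/(b_i\gamma_i)$ does not depend on $q_i$, this maximizer is a Nash equilibrium. Write $Q^*=\sum_iq_i^*$.

**Lemma 4.1.** *Every quantity profile $q$ satisfies*
$$\sum_i\frac{u_i(q_i^*,q_{-i})-u_i(q)}{b_i\gamma_i}\ \ge\ (Q-Q^*)^2+\sum_i\Big(\frac1{\gamma_i}-1\Big)(q_i-q_i^*)^2.\tag{1}$$

*Proof.* Put $d_i=q_i-q_i^*$ and $\Delta=Q-Q^*=\sum_id_i$. The function $f(x)=u_i(x,q^*_{-i})$ is maximized at $q_i^*$, and $f(x)+b_ix^2$ is concave. Hence, for $0<\lambda<1$,
$$f(q_i^*)\ \ge\ f(q_i^*+\lambda d_i)\ \ge\ (1-\lambda)f(q_i^*)+\lambda f(q_i)+\lambda(1-\lambda)b_id_i^2.$$
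Rearranging, dividing by $\lambda$ and letting $\lambda\to0$ gives
$$f(q_i^*)-f(q_i)\ge b_id_i^2.\tag{2}$$
Moving the rivals from $q^*_{-i}$ to $q_{-i}$ subtracts $b_i\gamma_i(\Delta-d_i)$ from the price of firm $i$, whatever that firm produces. Therefore
$$u_i(q_i^*,q_{-i})-u_i(q)=f(q_i^*)-f(q_i)+b_i\gamma_id_i(\Delta-d_i)\ \ge\ b_i\gamma_id_i\Delta+b_i(1-\gamma_i)d_i^2.$$
Divide by $b_i\gamma_i$ and sum over $i$. $\square$

The equilibrium is unique. If $q$ is also a Nash equilibrium, then (2) with the roles of $q$ and $q^*$ exchanged bounds the left side of (1) above by $-\sum_id_i^2/\gamma_i$. The right side is nonnegative, so $q=q^*$.

Summing (1) along any history gives
$$\sum_{t=1}^T\Big[(Q^t-Q^*)^2+\sum_i\Big(\frac1{\gamma_i}-1\Big)(q_i^t-q_i^*)^2\Big]\ \le\ W(T):=\sum_i\frac{R_i(T)}{b_i\gamma_i}.\tag{3}$$
All terms on the left are nonnegative. Thus $W(T)\ge0$, and $W(T)=o(T)$ when all firms have no regret. As in [10], only the deviation to $q_i^*$ was used, so $R_i$ may be replaced by the regret against this one action. The remaining proofs are in Appendix A.

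**A) Perfect substitutes**

When every $\gamma_i$ equals $1$, inequality (3) controls total output, and with it all prices.

**Theorem 4.2.** *Suppose all $\gamma_i=1$ and all firms have no regret. For each $\epsilon>0$, we have $|Q^t-Q^*|<\epsilon$ on all but $o(T)$ of the first $T$ days.*

Individual outputs need not settle down.

**Theorem 4.3.** *Suppose $P_i(q)=a-bQ$ and $C_i(x)=c_ix$ for all $i$. If $Q^t=Q^*$ on every day and the time average of $q^t$ tends to $q^*$, then all firms have no regret.*

For instance, firms with a common unit cost $c<a$ may take turns supplying the whole of $Q^*$.

**B) Product differentiation**

Any differentiation makes the remaining coefficients in (3) positive.

**Theorem 4.4.** *Suppose all $\gamma_i<1$ and all firms have no regret. For each $\epsilon>0$, we have $\max_i|q_i^t-q_i^*|<\epsilon$ on all but $o(T)$ of the first $T$ days.*

By continuity, daily prices and profits approach their Nash values in the same sense. The demand $P_i=a_i-q_i-\gamma Q$ of [10, Theorem 4.4] is the case $b_i=1+\gamma$, $\gamma_i=\gamma/(1+\gamma)$.

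## A Proofs from Section 4

*Proof of Theorem 4.2.* Each day with $|Q^t-Q^*|\ge\epsilon$ contributes at least $\epsilon^2$ to the left side of (3). There are therefore at most $W(T)/\epsilon^2=o(T)$ such days. $\square$

*Proof of Theorem 4.3.* Let bars denote averages over the first $T$ days. The average payoff of firm $i$ is $(a-c_i-bQ^*)\bar q_i$, which tends to $u_i(q^*)$. The average payoff of its best fixed quantity is
$$\max_{x\ge0}\ x\,(a-c_i-b\bar Q_{-i}-bx)=\frac{\big(\max\{0,\,a-c_i-b\bar Q_{-i}\}\big)^2}{4b}.$$
This is continuous in $\bar Q_{-i}$, so it tends to $\max_{x\ge0}u_i(x,q^*_{-i})=u_i(q^*)$. The two limits agree, and hence $R_i(T)/T\to0$. $\square$

*Proof of Theorem 4.4.* Let $\kappa=\min_i(1/\gamma_i-1)>0$. Each day with $\max_i|q_i^t-q_i^*|\ge\epsilon$ contributes at least $\kappa\epsilon^2$ to the left side of (3). There are therefore at most $W(T)/(\kappa\epsilon^2)=o(T)$ such days. $\square$
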